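# Ordered excursions for MCMC in $2\times J\times K$ contingency tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bunea and Besag test for no three–way interaction in $2\times J\times K$ tables by using basic moves that may pass through tables with a single entry $-1$. This restriction is meant to stop the paths from getting lost, and the paper asks whether it does. It does not: for some margins the algorithm needs exponentially many moves, even if long excursions are cancelled. However, for any margins, the rows and columns can be placed in a single order that removes the difficulty. Allow the $-1$ in the first layer only where the row precedes the column, allow it in the second only where the column precedes the row, and apply the Metropolis rule to each move. Then an excursion takes at most $2JK+1$ proposals on average in equilibrium, and the chain on genuine tables has spectral gap at least $1/(2J^2K^2N^5)$, where $N$ is the sample size. Closing any cell in which the $-1$ lingers, along a fixed annealing schedule, gives an approximate sampler that runs in time polynomial in $J$, $K$, $N$ and the reciprocal of the error. Thus, for these tables, which include the perfect matchings of any bipartite graph, correction weights of the kind introduced by Jerrum, Sinclair and Vigoda can be replaced by zeros and ones.

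## 1 Introduction

An exact conditional test for a contingency table compares the data with other tables that have the same sufficient statistics. These tables are usually generated by Markov chain Monte Carlo (MCMC), as in Besag and Clifford [**2**] and Diaconis and Sturmfels [**10**]. For the hypothesis of no three–way interaction in a $2\times J\times K$ table, the reference distribution is

$$\pi(x)\ \propto\ 1\Big/\prod_{i,j,k}x_{ijk}!\,,\qquad x\in S, \tag{1.1}$$

where $S$ consists of the non–negative integer tables with the observed two–way margins. We write $N$ for the sample size and call the $x_{+jk}$'s *layer totals*. We assume that $|S|\ge2$, so that $J,K\ge2$ and $N\ge4$.

A *basic move* adds alternating $+1$'s and $-1$'s to a $2\times2\times2$ subtable. The set $M_2$ of these moves has $J(J-1)K(K-1)/2$ members, and it may fail to connect $S$ when some layer totals vanish. Bunea and Besag [**5**] therefore enlarge $S$ to a space $S'$ by admitting *improper* tables, which have the correct margins, one entry $-1$ and no other negative entry. They prove that basic moves connect $S$ within $S'$. Each step of their algorithm wanders in $S'$ until it returns to $S$, and they caution that paths in a larger space might get lost.

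This raises a question about $S'$ itself. Is it small enough? If not, is there a smaller space in which the paths return promptly but still carry the chain quickly around $S$? Two examples will be useful.

**Example 1.** Suppose that each of $J$ candidates attempts some of $K$ items, with the two layers recording correct and incorrect answers. Every layer total is 0 or 1, and (1.1) is the uniform distribution used to test the Rasch model with missing responses. If each candidate and each item has exactly one correct answer, then $S$ is the set of perfect matchings of a bipartite graph. Any such graph can arise, provided it has a perfect matching.

**Example 2.** As a special case, place $2q$ candidates at positions $0,1,\dots,2q-1$ on a circle of circumference $2q$. Midway between each pair of neighbours place two items, attempted by those two candidates only. Each item is answered correctly once. Candidate $0$ scores 3, candidate $q$ scores 1 and the others score 2. Here $J=2q$, $K=4q$ and $N=8q$.

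We show that the algorithm gets lost in Example 2. We then show that, whatever the margins, it is enough to confine the $-1$ to half of the cells. These cells form two complementary staircases once the rows and columns are suitably ordered. Polynomial–time sampling from (1.1) is already possible by reduction to the permanent [**16**]. The new point is that nothing more than a choice of cells is needed to make basic moves efficient.

Section 2 defines the chains and their cost. Section 3 contains the results, of which *Proposition 4* is the main one. Section 4 relates them to earlier work and lists some open problems. The proofs are collected in an appendix.

## 2 Excursions through improper tables

**2.1 Tables as orientations.** Regard the rows and columns as the nodes of a bipartite multigraph $G$, with $x_{+jk}$ edges between row $j$ and column $k$. A *cell* is an ordered pair $(u,v)$ consisting of a row and a column, in either order. We identify $(j,k)$ with position $(1,j,k)$ of the table and $(k,j)$ with position $(2,j,k)$. The *table* of an orientation of $G$ records, in cell $(u,v)$, the number of edges directed from $u$ to $v$.

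Fixing the margins amounts to fixing the vector $d$ of out–degrees. Let $\Omega$ be the set of orientations with these out–degrees. The number of orientations with table $x\in S$ is proportional to (1.1).

A slight extension is needed in Section 3.3. Give each direction of each edge a weight in $[1/\kappa,1]$, and let $\omega(X)$ be the product of the weights in an orientation $X$. For a non–negative table $x$, let $\mu(x)$ be the total weight of the orientations with that table. Put $Z=\omega(\Omega)$ and $\pi(x)=\mu(x)/Z$ on $S$. Then (1.1) is the case $\kappa=1$, which is intended unless we mention weights or $\kappa$.

**2.2 Defects.** For any two nodes $u$ and $v$, let $\Omega(u,v)$ be the set of orientations with out–degrees $d+1_u-1_v$, and let $Z(u,v)$ be its total weight. Thus $Z(u,u)=Z$. We call $u$ the *head* and $v$ the *tail*. A *shift* reverses an edge leaving the head, or an edge entering the tail, and so carries the head or tail to the other end of that edge.

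For a cell $(u,v)$, let $[u,v]$ be the table with $-1$ in cell $(u,v)$, $+1$ in cell $(v,u)$ and zeros elsewhere. If $W\in\Omega(u,v)$, define

$$\phi(W)=(\text{table of }W)+[u,v].$$

Then $\phi(W)$ either belongs to $S$ or is improper with its $-1$ in cell $(u,v)$. Moreover,

$$\text{two successive shifts change }\phi(W)\text{ by a basic move or not at all.} \tag{2.1}$$

To see this, let $u'$ and $v'$ be the new head and tail. The change is the sum of the tables $[\cdot,\cdot]$ along a closed walk of length four, which passes from $v$ to $u$, follows the head to $u'$, passes to $v'$ and retraces the tail's path to $v$. The sum is a basic move if the walk has four distinct nodes, and is zero otherwise.

If $x$ is improper with its $-1$ in cell $(u,v)$, we define $\mu(x)=\mu(x-[u,v])$. This is the total weight of those $W$ for which $\phi(W)=x$.

**2.3 The chain and its cost.** For a set $\Gamma$ of cells, let $S_\Gamma$ consist of $S$ and the improper tables whose $-1$ lies in $\Gamma$. Define a walk $R_\Gamma$ on $S_\Gamma$ as follows. From $x$, propose $x+m$ with $m$ uniform on $M_2$. Reject the proposal if it is outside $S_\Gamma$, and otherwise accept it with probability $\min\{1,\mu(x+m)/\mu(x)\}$.

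A *step* of the chain $P_\Gamma$ on $S$ consists of making proposals until, after at least one, the walk is in $S$. This chain is reversible with respect to $\pi$. If $\Gamma$ contains every cell and no layer total exceeds one, then $\mu\equiv1$ and $P_\Gamma$ is exactly the algorithm in [**5**]. For larger layer totals, that algorithm makes one acceptance decision at the end of an excursion, whereas $P_\Gamma$ makes one at each proposal. Our results concern $P_\Gamma$.

Let $\gamma(\Gamma)$ be the spectral gap of $P_\Gamma$, that is, one minus its second largest eigenvalue. Let $\ell(\Gamma)$ be the mean number of proposals in a step begun from $\pi$. Then $\ell/\gamma$ is the relaxation time measured in proposals.

By Kac's formula (see Aldous and Fill [**1**], Ch. 2), a step begun from $\pi$ makes on average $\mu(y)/Z$ proposals from each table $y$ that can be reached from $S$. Hence

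$$E\,\#\{\text{proposals from tables with }-1\text{ in cell }(u,v)\}\ \le\ Z(u,v)/Z . \tag{2.2}$$

## 3 Choosing the cells

**3.1 Getting lost in $S'$.** An obvious precaution against long excursions is to impose a *cut–off* $\tau$. A step that has not ended after $\tau$ proposals is then cancelled, and the table from which it began is retained. This preserves reversibility but does not solve the problem.

**Proposition 1** *There is a constant $c>0$ for which the following holds in Example 2, for all sufficiently large $q$. The algorithm of Bunea and Besag has $\ell\ge2^{q-1}$. Furthermore, $\ell/\gamma\ge e^{cq}$, both without a cut–off and with any cut–off $\tau\ge1$.*

The reason is that the head and tail drift to opposite sides of the circle, where improper tables are far more numerous than genuine ones.

**3.2 Ordering the rows and columns.** Let $\prec$ be a total ordering of the $J+K$ nodes, in which rows and columns may be interleaved. Define

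$$\Gamma_\prec=\{\text{cells }(u,v):u\prec v\},\qquad \Lambda=\max_{u\preceq v}Z(u,v)/Z .$$

The maximum is over all pairs of nodes, including pairs of rows and pairs of columns. For each $j$ and $k$, the set $\Gamma_\prec$ contains exactly one of the positions $(1,j,k)$ and $(2,j,k)$.

**Proposition 2** *For any margins, weights and ordering,*

$$\ell(\Gamma_\prec)\le1+\Lambda JK,\qquad \gamma(\Gamma)\ge\frac1{\Lambda\kappa^3J^2K^2N^5}\quad\text{for every }\Gamma\supseteq\Gamma_\prec .$$

In particular, every ordering gives an irreducible chain. More important, a single quantity $\Lambda$ controls both the length of the excursions and the rate of mixing. The proof reverses a circuit by moving the head and tail around it in opposite directions, like two climbers who must stay at almost the same altitude.

It remains to make $\Lambda$ small. Call a pair $(u,v)$ *heavy* if $Z(u,v)>2Z$, and *light* otherwise. The next result shows that heaviness is a partial order.

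**Proposition 3** *For any margins and weights, and any nodes with $u\ne v$ and $v\ne w$,*

$$Z(u,v)\,Z(v,w)\le2\,Z\,Z(u,w).$$

**Proposition 4** *For any margins and weights, there is an ordering in which $(u,v)$ is light whenever $u\prec v$. For this ordering,*

$$\ell(\Gamma_\prec)\le2JK+1,\qquad \gamma(\Gamma)\ge\frac1{2\kappa^3J^2K^2N^5}\quad\text{for every }\Gamma\supseteq\Gamma_\prec .$$

For (1.1) we have $\kappa=1$, with no condition on the margins or on the pattern of zero layer totals. Taking $\Gamma$ to be the set of all cells shows that the original algorithm has gap at least $1/(2J^2K^2N^5)$ throughout Example 1. Thus it mixes in polynomially many *steps*, even in Example 2, and its only weakness there is the time that a step can take.

The ordering depends on the margins alone. Hence $P_{\Gamma_\prec}$ gives exact p–values in the parallel and serial procedures of [**2**]. Under the null hypothesis the data are drawn from $\pi$, so each step in those procedures has mean cost at most $2JK+1$.

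A nearly optimal bound on $\Lambda$ can also be achieved by computation. Match each edge of $G$ to one of the outgoing slots at its two ends. This expresses $Z$ and each $Z(u,v)$ as the permanent of a 0–1 matrix, divided by a product of factorials; cf. Mihail and Winkler [**18**]. The randomized approximation scheme for the permanent in [**16**] then estimates all the ratios $Z(u,v)/Z$ within a factor $5/4$, in polynomial time and with high probability. Pairs whose estimates exceed $5/2$ are heavy, so we can choose an ordering that puts $v\prec u$ for all of them. It has $\Lambda<4$.

**3.3 Learning the cells from the walk.** The permanent can be avoided altogether. By *Proposition 4*, the gap remains polynomial as long as no light cell is closed. By (2.2), the $-1$ seldom lingers in a light cell in equilibrium. This suggests closing any cell in which it does linger, and we use annealing to keep the chain close to equilibrium.

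Fix $x_0\in S$, an orientation $X_0$ with table $x_0$, and $0<\varepsilon<1$. There are $r=1+\lceil2N\log N\rceil$ stages. At stage $i$, the direction of each edge in $X_0$ has weight 1 and the opposite direction has weight

$$\lambda_i=\min\{1,\ N^{-1}(1+1/N)^{i-1}\}.$$

Thus $\kappa\le N$ and $\lambda_r=1$. The value of $\mu$ is easily calculated, since each $(j,k)$ contributes one coefficient of a product of linear polynomials. Each stage has its own set $\Gamma_i$, which initially contains every cell. Put

$$A=\lceil4JKr/\varepsilon\rceil,\quad\delta=\frac{\varepsilon}{4Ar^2},\quad T=\lceil4J^2K^2N^8\log(1/\delta)\rceil,\quad B=\lceil12JKT/\delta\rceil .$$

An *attempt* starts at $x_0$ and passes through the stages in turn. At stage $i$ it makes $T$ steps of the lazy chain $\frac12(I+P_{\Gamma_i})$. If, during that stage, $B$ proposals are made from tables with their $-1$ in the same cell, that cell is permanently deleted from $\Gamma_i$ and the attempt is abandoned.

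Choose $a$ uniformly from $1,\dots,A$ and make $a$ successive attempts. Output the final table of the last attempt, or $x_0$ if it was abandoned.

**Proposition 5** *For any margins and any $x_0\in S$, the distribution of the output is within $\varepsilon$ of (1.1) in total variation. The total number of proposals is at most $Ar(T+2JKB)$, which is polynomial in $J$, $K$, $N$ and $1/\varepsilon$.*

## 4 Discussion

Improper tables were used by Jacobson and Matthews [**14**] to generate Latin squares. Their use for contingency tables has been studied, after [**5**], by Chen, Dinwoodie, Dobra and Huber [**9**] and by Yoshida and Barnhill [**19**], whose results concern connectivity. For complete Rasch tables, Fu, Qin and Wang [**12**] prove a sharp spectral gap for basic moves without any excursions. That result cannot extend to arbitrary missing responses, since the moves then need not connect $S$.

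The closest earlier work is on perfect matchings. Jerrum and Sinclair [**15**] show that Broder's chain [**4**] mixes rapidly if near–perfect matchings outnumber perfect ones by at most a polynomial factor. This condition can fail badly, and Example 2 is a circular relative of the familiar chain of hexagons for which it fails. Jerrum, Sinclair and Vigoda [**16**] remove the condition by learning a real weight for each pair of unmatched nodes. The weights boost the rare defects and suppress the common ones. Refinements appear in [**3**], [**8**] and [**6**], and Chen and Liu [**7**] learn real external fields instead, in the more general setting of matroid intersection.

We make no claim to compete with the fastest of these methods. Our results show that, for mixing on $S$, rare defects need no boost and common ones can simply be forbidden. An ordering of the nodes takes the place of the weights. We know of no earlier result of this kind.

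Several tools in the proofs are borrowed. The encoding of a path by a complementary configuration comes from [**15**], and the use of pairings from Kannan, Tetali and Vempala [**17**]. *Proposition 3* is a version for orientations of inequalities for near–perfect matchings in [**16**] and [**3**]. The lattice path in the proof of *Proposition 2* solves a discrete mountain climbing problem; see Goodman, Pach and Yap [**13**].

Some limitations should be noted. The bounds on $\ell$ refer to a step begun from $\pi$, and we do not bound the duration of a step from an atypical table. Nor do we claim that $R_\Gamma$ mixes rapidly on the whole of $S_\Gamma$. The powers of $N$ are surely too large. Finally, it would be useful to know for which designs a good ordering can be read from the fitted row and column parameters, and whether the annealing in Section 3.3 can be omitted.

## Appendix

### Proof of Proposition 1

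*Description of the tables.* The rows and columns cut the circle into $4q$ intervals, each containing two edges. Call an edge *forward* or *backward* according to its direction around the circle. The *flux* in an interval is its number of backward edges, less one if the interval lies in $(q,2q)$.

For an orientation in $\Omega$, the out–degrees force the flux to be constant, and the constant is 0 or 1. Each column has both edges forward or both backward. There are $q$ positions at which the two columns differ, so each value of the flux gives $2^q$ tables and $|S|=2^{q+1}$. For an orientation in $\Omega(u,v)$, the flux is one greater on the forward arc from $v$ to $u$ than it is elsewhere.

Let $F(x)$ be half the sum of the fluxes, calculated from the entries of $x$. Then $F$ is $0$ or $2q$ on $S$, and a basic move changes it by at most 2. Suppose that $x\in S'$ and $5\le F(x)\le2q-5$. Then $x=\phi(W)$ for a unique $W$, which has flux 1 on the arc from its tail $v$ to its head $u$ and flux 0 elsewhere. The arc has length $F(x)$.

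The group generated by interchanging two columns at the same position acts on $S'$ and preserves both $S$ and the walk. The tables just described, with given positions of $u$ and $v$, form one orbit $O$. Let $\theta$ denote distance on the circle from $0$, and put $H=\theta(u)-\theta(v)$. Counting the positions at which the two columns differ gives

$$|O|=2^{\,q+H+1/2}. \tag{A.1}$$

The transition matrix of the walk is symmetric, and all tables in an orbit are equivalent. Hence, from any table in $O$,

$$\Pr(\text{the walk visits }S\text{ within }\tau\text{ proposals})\le\tau|S|/|O| . \tag{A.2}$$

*Long steps.* Take a table with flux 0. For $2\le i\le q$, it has $2^i$ forward paths from row $0$ to a column at position $i-\frac12$. Reverse each path and apply $\phi$. By (2.1), the resulting improper tables form a tree of basic moves, rooted at the original table, with $2^i$ edges leading to level $i$.

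The $2^q$ trees are disjoint, and their leaves form an orbit $O_0$ of size $2^{2q}$. Kac's formula gives $\ell\ge|O_0|/|S|=2^{q-1}$.

With unit resistances, each tree has resistance at most $\frac14+\frac18+\dots=\frac12$ between its root and its leaves. The effective conductance between $S$ and $O_0$ is therefore at least $2^{q+1}=|S|$. By the electrical formula for escape probabilities ([**1**], Ch. 3), a step begun from $\pi$ reaches $O_0$ with probability at least $1/|M_2|$. By (A.2), it then continues for more than $2^{q-2}$ proposals with probability at least $\frac12$. Thus, with a cut–off $\tau$,

$$\ell\ge\min(\tau,2^{q-2})\big/(2|M_2|). \tag{A.3}$$

*Short steps.* Below, $C$, $c_1$ and $c_2$ are positive absolute constants, and $C$ may change from line to line. Let $U$ be the set of orbits with $10\le F\le2q-10$ and $H\le q/2$.

At most 48 basic moves lead from a table in such an orbit to a different orbit of $S'$. Indeed, a permissible move that does not alter the $-1$ can use only edges of $G$, and so it merely interchanges two columns at one position. A move that removes the $-1$ can use at most one further non–edge, and so it is determined by two shifts. Each node has degree at most four, which gives the bound $3\times16$.

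Observe the walk only when it changes orbit. This gives a reversible *jump chain*, in which the conductance between two orbits is the number of basic moves joining them. The conductance between adjacent orbits is at least the size of either. The stationary weight $\nu(O)$ of $O\in U$ lies between $|O|$ and $48|O|$. Let $\mathcal E(g)$ be the sum, over adjacent pairs, of the conductance times the squared difference in $g$.

If $O\in U$, then either $\theta(u)\le3q/4$ or $\theta(v)\ge q/4$. The head or tail can be moved one unit in either direction by a basic move, because there is a forward column at each position off the arc and a backward column at each position on it. Hence four moves of the head, or four of the tail, lead through increasingly large orbits to an orbit $O^*$ with $|O^*|=16|O|$.

Any orbit is $O^*$ for at most four choices of $O$, and any adjacent pair lies on a bounded number of these short paths. Therefore, if $g$ vanishes outside $U$,

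$$\sum_{O\in U}|O|\,g(O)^2\le2\sum_{O\in U}|O|\,\{g(O)-g(O^*)\}^2+2\sum_{O\in U}|O|\,g(O^*)^2\le C\,\mathcal E(g)+\tfrac12\sum_{O\in U}|O|\,g(O)^2 .$$

It follows that the jump chain, killed on leaving $U$, has largest eigenvalue at most $1-c_1$. By the Perron–Frobenius theorem, this also bounds its norm in $L^2(\nu)$. So its probability of passing from $O$ to $O'$ in $n$ jumps within $U$ is at most

$$(1-c_1)^n\{\nu(O')/\nu(O)\}^{1/2}. \tag{A.4}$$

A step that changes the flux must contain a stretch that stays in $10\le F\le2q-10$, beginning within 2 of one end of this range and finishing within 2 of the other. The stretch has at least $q-12$ jumps. At both of its ends $|H|\le12$, so the ratio in (A.4) is bounded, by (A.1).

There are at most $16q^2$ orbits in $U$. Thus the probability that such a stretch begins within $\tau$ proposals and remains in $U$ is at most $C\tau q^2(1-c_1)^q$. Otherwise the walk meets an orbit with $H>q/2$. By (A.1) and (A.2), it then returns to $S$ within $\tau$ proposals with probability at most $\tau2^{1-q/2}$.

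Using the flux as a test function, we obtain $\gamma\le C\tau e^{-c_2q}$ for the chain with cut–off $\tau$. If $\tau\le e^{c_2q/2}$, combine this with $\ell\ge1$. For larger $\tau$, or with no cut–off, combine (A.3) with $\gamma\le2$. In each case $\ell/\gamma$ is exponentially large in $q$.

### Proof of Proposition 2

The bound on $\ell$ follows from (2.2), since $\Gamma_\prec$ has $JK$ cells. We prove the bound on $\gamma$ in four parts. A *trail* may repeat nodes but not edges.

*(i) A lattice path.* Let $X\in\Omega$ contain a closed directed trail $C$, with nodes $z_0,z_1,\dots,z_L=z_0$ indexed modulo $L$. Edge $i$ runs from $z_{i-1}$ to $z_i$, and $L$ is even. Choose the indexing so that $z_0$ is least under $\prec$, and let $z_p$ be greatest, where $0<p<L$. Define the rectangle

$$Q=\{(s,t)\in\mathbb Z^2:\ p-L\le s\le0\le t\le p\}.$$

Call a point of $Q$ *low* if $z_t\preceq z_s$ and *high* if $z_s\preceq z_t$. Every point is low or high, and it may be both. The sides $t=0$ and $s=p-L$ are low, while the sides $s=0$ and $t=p$ are high.

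We claim that there is a nearest–neighbour path of low points from $(0,0)$ to $(p-L,p)$, each of which is within distance one, in both coordinates, of a high point.

Enlarge $Q$ by adding the lines $s=1$ and $t=p+1$, and declare the new points not to be low. Call a unit segment *mixed* if exactly one of its ends is low. Each unit square has zero, two or four mixed sides. If it has two, link them. If it has four, link those that share a low corner. The low ends of linked sides are then equal, or are joined by a path of low corners of that square.

The perimeter of the enlarged rectangle has just two mixed segments, whose low ends are $(0,0)$ and $(p-L,p)$. Every other mixed segment belongs to two squares. Following the links from the first of the two therefore leads to the second, and gives a low path.

Each point of this path is a corner of a square that also has a corner which is not low. If that corner is in $Q$, it is high. If not, the point has $s=0$ or $t=p$ and is itself high. This proves the claim. Erase any loops from the path.

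*(ii) A route through tables.* For $(s,t)\in Q$, let $X_{st}\in\Omega(z_t,z_s)$ be obtained from $X$ by reversing edges $s+1,\dots,t$. Adjacent points of $Q$ differ by a shift. Along the path, consider the alternate points, at which $t-s$ is odd. At each of them $(z_t,z_s)$ is a cell with $z_t\prec z_s$, so that $\phi(X_{st})\in S_\Gamma$. By (2.1), successive tables are equal or differ by a basic move.

The first of these points has $t-s=1$, and gives the table of $X$. The last has $t-s=L-1$, and gives the table of $X^C$, the orientation in which all of $C$ is reversed. After erasing repetitions and loops, we have a *route* in $S_\Gamma$ from the table of $X$ to that of $X^C$. Since $|Q|\le(L/2+1)^2\le N^2$, it has at most $N^2/2$ moves. Fix one route for each $X$ and $C$.

*(iii) Decomposing the variance.* Let $f$ be a function on $S$, and write $f(X)$ for its value at the table of $X$. Extend $f$ to $g$ on $S_\Gamma$ by taking $g(y)$ to be the expected value of $f$ when the walk from $y$ first meets $S$. Put $g(y)=0$ if it never does. Then $(I-R_\Gamma)g$ equals $(I-P_\Gamma)f$ on $S$ and vanishes elsewhere. Hence

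$$\sum_{\{x,y\}}\min\{\mu(x),\mu(y)\}\,\{g(x)-g(y)\}^2=|M_2|\,Z\,\langle f,(I-P_\Gamma)f\rangle_\pi , \tag{A.5}$$

where the sum is over unordered pairs in $S_\Gamma$ that differ by a basic move.

For $X,Y\in\Omega$, let $D$ be the set of edges on which they disagree. At each node $z$, the orientation $X$ has equally many incoming and outgoing edges in $D$, say $h_z$ of each. A *pairing* $\psi$ divides the edges of $D$ at each node into unordered pairs, each with one incoming and one outgoing edge. There are $\prod_zh_z!$ pairings, and each splits $D$ into closed directed trails. Give the triple $(X,Y,\psi)$ the mass $\omega(X)\omega(Y)/\prod_zh_z!$.

Fix $D$, $\psi$ and the common orientation outside $D$. The corresponding triples have equal masses and are indexed by a choice of direction for each trail. They form a cube, with $Y$ antipodal to $X$. On this cube,

$$\sum_X\{f(X)-f(Y)\}^2\le\sum_X\sum_C\{f(X)-f(X^C)\}^2 .$$

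This is Enflo's inequality [**11**]. It follows from the Fourier expansion, in which a character of degree $n$ receives the factor $4\cdot1(n\text{ odd})$ on the left and $4n$ on the right.

Give $(X,Y,\psi,C)$ the mass of its triple, and let $b(x)$ be the total mass of the quadruples whose routes visit $x$. A route that uses the move $\{x,y\}$ does so once and visits both tables. Summing over the cubes and applying the Cauchy–Schwarz inequality along each route, we obtain

$$2Z^2\,\mathrm{Var}_\pi f\le\frac{N^2}2\sum_{\{x,y\}}\min\{b(x),b(y)\}\,\{g(x)-g(y)\}^2 . \tag{A.6}$$

*(iv) Counting visits.* We show that

$$b(x)\le8\Lambda\kappa^3N^3Z\,\mu(x). \tag{A.7}$$

For each quadruple whose route visits $x$, choose a point $(s,t)$ of its lattice path with $t-s$ odd and $\phi(X_{st})=x$. Put $W=X_{st}$, $u=z_t$ and $v=z_s$. Let $W'$ be obtained from $Y$ by reversing the same edges. Then $W$ and $W'$ disagree precisely on $D$, and $\omega(W)\omega(W')=\omega(X)\omega(Y)$.

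In $W$, every pair of $\psi$ has one incoming and one outgoing edge, with two exceptions. Edges $t$ and $t+1$ both leave $u$, and edges $s$ and $s+1$ both enter $v$.

Choose a high point $(s',t')$ as in (i), and let $W''$ be obtained from $Y$ by reversing edges $s'+1,\dots,t'$. Then $W''\in\Omega(z_{s'},z_{t'})$, and this set has weight at most $\Lambda Z$ because $z_{s'}\preceq z_{t'}$. Also, $W''$ arises from $W'$ by reversing at most one edge from each exceptional pair. Form a *record* consisting of one edge from each exceptional pair, including any that is so reversed, and two bits that indicate which are reversed. There are at most $4N^2$ records.

Now fix $W$ and the record. These determine $u$, $v$, $z_{s'}$ and $z_{t'}$. They also determine $W'$ from $W''$, with $\omega(W')\le\kappa^2\omega(W'')$. The possible $W'$ therefore have total weight at most $\kappa^2\Lambda Z$.

Next fix $W'$ as well, so that $D$ is known. At $u$, there are $h_u$ choices of partner for the recorded edge and $(h_u-1)!$ ways to form the other pairs. The same holds at $v$. Thus there are at most $\prod_zh_z!$ choices of $\psi$, which cancels the denominator in the mass. Given $\psi$, the trail $C$ is the one through the recorded edges. The exceptional pairs cut it into two parts, and $X$ is recovered by reversing one of them. Hence

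$$b(x)\le2\cdot4N^2\cdot\kappa^2\Lambda Z\sum_{W:\,\phi(W)=x}\omega(W).$$

If $x$ is improper, the last sum is $\mu(x)$. If $x\in S$, each $W$ in the sum differs in one edge from an orientation with table $x$, so the sum is at most $\kappa N\mu(x)$. This proves (A.7).

Finally, (A.5), (A.6) and (A.7) give

$$\mathrm{Var}_\pi f\le2\Lambda\kappa^3N^5|M_2|\,\langle f,(I-P_\Gamma)f\rangle_\pi .$$

The result follows because $2|M_2|\le J^2K^2$.

### Proof of Proposition 3

Classify pairs of orientations $(X,Y)$ by the set $D$ on which they disagree and by their common orientation elsewhere. Within a class, $\omega(X)\omega(Y)$ is constant, as is the sum of the two out–degree vectors. We need consider only classes in which this sum is $2d+1_u-1_w$.

In such a class, a pair is specified by the orientation of $D$ in $X$. Call out–degree minus in–degree in $D$ the *excess*. The pair lies in $\Omega(u,v)\times\Omega(v,w)$ exactly when the excess is $1_u+1_w-2\cdot1_v$. It lies in $\Omega\times\Omega(u,w)$ exactly when the excess is $1_w-1_u$. Let $n_1$ and $n_2$ be the numbers of orientations of $D$ of these two kinds. It suffices to show that $n_1\le2n_2$.

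At each node, pair as many incoming edges as possible with outgoing edges. At a node with $2h$ edges of $D$, there are $h!$ ways to do so if the excess is zero, and $(h+1)!/2$ if it is $\pm2$. At a node with excess $\pm1$, the number of ways does not depend on the sign. An orientation of the first kind is thereby split into closed trails and two open trails, which start at $u$ and $w$ and end at $v$. Let $D$ have $2h$ edges at $v$.

Suppose that $u\ne w$. Reverse the trail from $u$, pair the two loose ends at $v$, and mark this pair. The result is an orientation of the second kind, with a pairing and one of its $h$ pairs at $v$ marked. The operation is undone by reversing the part of the open trail that follows the mark. Hence $n_1(h+1)!/2\le n_2\,h\,h!$, and so $n_1\le2n_2$.

If $u=w$, let $D$ have $2h'$ edges at $u$. Reverse either of the two open trails, and pair and mark the loose ends at both $u$ and $v$. This is undone by reversing the trail from the mark at $v$ to the mark at $u$. Hence

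$$2n_1\,\frac{(h+1)!}2\,\frac{(h'+1)!}2\le n_2\,h\,h!\,h'\,h'! ,$$

and again $n_1\le2n_2$.

### Proof of Proposition 4

If $(u,v)$ and $(v,w)$ are heavy, *Proposition 3* gives $Z(u,w)>2Z$, so that $(u,w)$ is heavy. No pair $(u,u)$ is heavy. Thus heaviness is a strict partial order, and there is a total ordering in which $v\prec u$ for every heavy pair $(u,v)$. For this ordering, every pair with $u\preceq v$ is light and $\Lambda\le2$. Now apply *Proposition 2*.

### Proof of Proposition 5

Let $\pi_i$ be the target distribution at stage $i$, so that $\pi_r$ is (1.1), and let $\pi_0$ be concentrated at $x_0$. Then $\pi_{i-1}\le3\pi_i$ pointwise. For $i=1$, this holds because $X_0$ has weight one and all orientations together have weight $(1+1/N)^N\le e$. For $i>1$, it holds because each orientation's weight is multiplied by a factor between $1$ and $e$ on passing to stage $i$.

Call the sets $\Gamma_1,\dots,\Gamma_r$ *sound* if each contains all the cells that are light for its own stage. They are sound initially. Condition on sound sets at the start of an attempt, and imagine that the attempt continues to the end without any deletion or abandonment.

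By *Proposition 4*, each lazy chain has non–negative spectrum and gap at least $1/(4J^2K^2N^8)$. If stage $i$ starts from $\pi_{i-1}$, the initial $\chi^2$ distance from $\pi_i$ is at most 2. It therefore ends within $\delta$ of $\pi_i$ in total variation.

Under the same start, the distribution before every step is at most $3\pi_i$. By (2.2), the expected number of proposals made from tables with their $-1$ in a light cell is then at most $3\cdot T\cdot2JK\cdot2=12JKT$. So the probability that some light cell reaches the count $B$ is at most $\delta$.

By induction, the imagined attempt begins stage $i$ within $(i-1)\delta$ of $\pi_{i-1}$. It ends within $r\delta$ of $\pi_r$. The probability that a light cell reaches $B$ at some stage is at most $\sum_ii\delta\le r^2\delta$.

Now run all $A$ attempts, independently of the choice of $a$. The probability that the sets ever cease to be sound is at most $Ar^2\delta=\varepsilon/4$. Each abandonment deletes a cell, so there are at most $2JKr$ abandonments in all. Attempt $a$ is therefore abandoned with probability at most $2JKr/A\le\varepsilon/2$. If it is not abandoned, it coincides with its imagined version. The total error is at most $\varepsilon/4+\varepsilon/2+r\delta\le\varepsilon$.

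Each stage of an attempt makes at most $T$ proposals from $S$, and at most $B$ for each of the $2JK$ positions of the $-1$. This gives the bound on the number of proposals.
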